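\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{known}{Knockoff Theorem}
\newtheorem*{claim}{Decoding Claim}

\newcommand{\bX}{\mathbf{X}}
\newcommand{\tX}{\widetilde{\mathbf{X}}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\No}{\mathrm{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\op}{\mathrm{op}}

\title{Knockoff Generators for Unknown Gaussian Mixtures:\\ Sharp Separation Thresholds in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian mixtures are a natural model for heterogeneous features, such as records pooled over hospitals or expression profiles pooled over disease subtypes. When the feature distribution is known, knockoff filtering controls the false discovery rate (FDR) at a level $q$ for every outcome and importance statistic. In practice, the mixture must be learned from the same $n$ observations that are used for selection. This paper asks how far apart the components must be for the guarantee to survive with useful power. The number of components and all their parameters are unknown; we assume that the weights are bounded below and that the covariance matrices are within a constant factor of one another. We propose a generator that uses no unlabeled data and has FDR at most $q+o(1)$ when the number of features $p$ is at most a small multiple of $n$ and the Mahalanobis separation $\Delta$ exceeds a constant. If the covariance eigenvalues are bounded below, it detects linear effects of order $\sqrt{\log n/n}$ when $\Delta^2\ge\rho\log n$ with $\rho>2$, or with $\rho>1$ if the components are known to share a covariance matrix. Recovering every cluster label can require $\rho\ge 8$. The constant $2$ is sharp when $p\ge n^{1/2+\delta}$ for some $\delta>0$, and the constant $1$ is sharp when $p\ge n^{1-o(1)}$. Below these thresholds, every generator that controls the FDR for all outcomes and statistics has, on some two-component mixture, probability at most $2q+o(1)$ of making any discovery, even for effects polynomially larger than $n^{-1/2}$. The results are statistical: our pilot estimator is not known to be efficiently computable.
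\end{abstract}

\section{INTRODUCTION}

Large biomedical datasets are rarely drawn from one homogeneous population. Patients come from different centers, tumors belong to different subtypes, and these groupings often go unrecorded. An analyst who wants to find the features that predict an outcome, with the false discovery rate (FDR) held at a level $q$, must allow for this hidden structure.

Knockoff filtering \citep{BC15,CFJL18} approaches selection by pairing each feature with a synthetic negative control. In its Model-X form, the controls are generated from the feature distribution, and the FDR is controlled whatever the outcome model and whatever statistic is used to compare a feature with its copy. The price is that the feature distribution must be known. \citet{GGZ19} gave an exact generator for a known Gaussian mixture. \citet{MBQS21} proposed learning the mixture, including its number of components, with a Gaussian Dirichlet process mixture (GDPM) in which each component has its own covariance matrix. Their analysis holds the sample size $n$ and the number of features $p$ fixed and lets an independent unlabeled sample grow. Their numerical work has no such sample, and has $p$ comparable to $n$. This leaves open whether a high-dimensional mixture can be learned from the analyzed data well enough to generate valid knockoffs, by their method or by any other.

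Existing results do not settle the question. The bound of \citet{BCS20} uses an independently fitted model whose log likelihood errors remain small after summation over all $n$ rows. \citet{FGLX25} justify moment-matched knockoffs for particular importance statistics. The closest result is that of \citet{HJ20}, who obtain exact knockoffs for a single unknown Gaussian when $n>2p$ by conditioning on its sufficient statistics. A mixture has no comparable sufficient statistic. One could recover all the cluster labels and then work within clusters, but for equal covariances this requires a squared Mahalanobis separation of about $8\log n$, even when the parameters are known \citep{Ndaoud22,CY21}.

We show that knockoffs have their own, smaller, thresholds. Consider mixtures with weights bounded below, comparable covariance matrices and squared separation at least $\rho\log n$, and let $p$ be at most a small multiple of $n$. We construct a generator that is asymptotically valid for all outcomes and statistics. Its effective sample size is proportional to $n$ when $\rho>2$. If the components are known to share a covariance matrix, $\rho>1$ suffices. We then prove that no generator can improve the first constant when $p\ge n^{1/2+\delta}$, or the second when $p\ge n^{1-o(1)}$. Below the threshold the effective sample size falls to a smaller power of $n$. We determine this power exactly for two components with nearly equal covariances, over a range of dimensions.

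The construction clusters a noisy copy of the data, which leaves the original rows conditionally Gaussian, and it generates knockoffs only for rows whose noisy copy is unambiguous. Adding noise for later conditioning is the idea of data fission \citep{LDWR25}. Conditioning on a randomized statistic also underlies approximate co-sufficient sampling \citep{BJ22,BBBJ25}. The converse, like that of \citet{SP20}, bounds power by worst-case error, although here the features follow a two-component parametric model. Its main step shows that, once $p^2$ is polynomially larger than $n$, a small difference between the covariance matrices can reveal every label to the outcome while hiding it from the generator.

Section 2 describes the generator. Section 3 states its FDR and power guarantees, and Section 4 gives the matching limits for all generators. Section 5 discusses what remains open. Proofs are in the appendix.

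\section{CLUSTER CORE KNOCKOFF GENERATOR}

The generator fits a pilot mixture to half of the rows. It uses this fit to assign some of the other rows to cluster cores, and generates Gaussian knockoffs within each core.

\subsection{Model and Tuning Parameter Specification}

The pairs $(X_i,Y_i)$, $1\le i\le n$, are independent and identically distributed. The rows $X_i$ of the $n\times p$ matrix $\bX$ follow
\[
P=\sum_{k=1}^K w_k\,\No(\mu_k,\Sigma_k),
\]
where each covariance matrix $\Sigma_k$ is positive definite. The unobserved label of row $i$ is $c_i$. Write $\|x\|_\Sigma^2=x^\top\Sigma^{-1}x$ and $\Delta_{kl}=\|\mu_k-\mu_l\|_{\Sigma_l}$.

Fix $w_0\in(0,1/2)$ and $\kappa>1$. Let $\M_1(\Delta)$ be the class of mixtures with
\[
w_k\ge w_0\quad\text{for all }k,\qquad \Sigma_k\preceq\kappa\Sigma_l\ \text{ and }\ \Delta_{kl}\ge\Delta\quad\text{for all }k\ne l .
\]
Let $\M_2(\Delta)$ be the subclass with $\Sigma_1=\dots=\Sigma_K$. Thus $K\le 1/w_0$ is unknown, and neither sparsity nor a bound on the condition numbers is assumed. We use $r\in\{1,2\}$ to index the two classes. The generator has two small tuning constants, a safety margin $\epsilon\in(0,1)$ and a noise level $\eta\in(0,1/2)$.

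\subsection{Pilot Estimation}

Call an estimated mixture \emph{$\eta$-accurate} if it has $K$ components and, after relabeling,
\begin{equation}\label{eq:accurate}
(1-\eta)\Sigma_k\preceq\widehat\Sigma_k\preceq(1+\eta)\Sigma_k,\qquad \|\widehat\mu_k-\mu_k\|_{\Sigma_k}\le\eta\qquad\text{for all }k .
\end{equation}
In high dimensions this is much weaker than consistent density estimation. An $\eta$-accurate mixture can have total variation distance close to one from $P$.

We use a minimum distance pilot in the manner of \citet{Yatracos85}. Let $\mathrm{dist}(P,P')$ be the supremum of $|P(A)-P'(A)|$ over intersections $A$ of at most $2/w_0^2$ closed halfspaces. The pilot is a member of $\M_r(\Delta_0)$ whose distance to the empirical distribution of the first $\lfloor n/2\rfloor$ rows is within $1/n$ of the infimum. It can be chosen measurably from a countable dense subclass.

\begin{lemma}\label{lem:pilot}
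There are $\Delta_0\ge1$, $\gamma>0$ and $c_0>0$, depending only on $\eta,w_0,\kappa$, with the following property. If $P\in\M_r(\Delta_0)$ and $p\le\gamma n$, the pilot is $\eta$-accurate with probability at least $1-e^{-c_0n}$.
\end{lemma}

The later arguments use the pilot only through \eqref{eq:accurate}. Any other estimator may be substituted, at the cost of its probability of being inaccurate.

\subsection{Knockoff Generation}

For each remaining row, draw an independent noisy copy
\[
T_i\sim\No(X_i,\Gamma),\qquad \Gamma=\eta\,\widehat\Sigma_1 .
\]
For $k\neq l$ define the estimated separation and discriminant
\[
\widehat\Delta_{kl}=\|\widehat\mu_k-\widehat\mu_l\|_{\widehat\Sigma_l},\qquad
U_{kl}(t)=(\widehat\mu_k-\widehat\mu_l)^\top\widehat\Sigma_l^{-1}(t-\widehat\mu_l)/\widehat\Delta_{kl}.
\]
The \emph{core} of cluster $k$ is $C_k=\{t:U_{kl}(t)\ge h_r(\widehat\Delta_{kl})\text{ for all }l\ne k\}$, where
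\begin{equation}\label{eq:h}
h_1(x)=(1+\epsilon)\sqrt{2\log n},\qquad h_2(x)=(1+\epsilon)\sqrt{2x^2+2\log n}-x .
\end{equation}
Let $I_k$ contain the rows whose noisy copy lies in $C_k$ and in no other core, and put $n_k=|I_k|$. Within $I_k$ we apply the construction of \citet{BC15} and \citet{HJ20} to the residuals from regressing the features on their noisy copies. Algorithm 1 gives the steps.

\begin{algorithm}[ht]
\caption{Steps for sampling cluster core knockoffs}
\begin{algorithmic}[1]
\STATE Fit the pilot, draw the $T_i$, and form the groups $I_k$. Initialize $\tX=\bX$.
\FOR{each $k$ with $n_k\ge 3p+1$}
\STATE Let $\bX^{(k)}$ and $\mathbf T^{(k)}$ collect the rows in $I_k$.
\STATE Let $\bE$ be the residual matrix from regressing $\bX^{(k)}$ on $[\mathbf 1,\mathbf T^{(k)}]$. Set $S_k=\bE^\top\bE$ and $d_k=\lambda_{\min}(S_k)$.
\STATE Draw $\mathbf O$ uniformly among $n_k\times p$ matrices with orthonormal columns orthogonal to $[\mathbf 1,\mathbf T^{(k)},\bE]$.
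\STATE Set $\widetilde\bE=\bE(I-d_kS_k^{-1})+\mathbf O(2d_kI-d_k^2S_k^{-1})^{1/2}$ and $\tX^{(k)}=\bX^{(k)}-\bE+\widetilde\bE$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Each $S_k$ is invertible almost surely. Direct multiplication gives $\widetilde\bE^\top\widetilde\bE=S_k$ and $\bE^\top\widetilde\bE=S_k-d_kI$. Hence, if $d$ is the sum of the $d_k$ over the processed groups,
\begin{equation}\label{eq:gram}
\tX^\top\tX=\bX^\top\bX,\qquad \bX^\top\tX=\bX^\top\bX-dI,\qquad dI\preceq\bX^\top\bX .
\end{equation}
Each feature is at squared distance $2d$ from its knockoff, so $d$ measures the information available for selection.

\section{FDR CONTROL AND POWER IN LARGE SAMPLES}

Feature $j$ is null if $Y_i\perp X_{ij}\mid X_{i,-j}$, and $H_0$ is the set of null features. An importance statistic is a measurable map $W([\bX,\tX],Y)\in\R^p$ such that swapping column $j$ with its knockoff changes the sign of $W_j$ and nothing else. The knockoff+ filter selects $\widehat S=\{j:W_j\ge t\}$, where $t$ is the smallest nonzero $|W_j|$ satisfying
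\[
1+|\{j:W_j\le -t\}|\le q\,|\{j:W_j\ge t\}| .
\]
It selects nothing if there is no such value. Its FDR is $\E\{|\widehat S\cap H_0|/(|\widehat S|\vee1)\}$. We use the standard guarantee in the following form.

\begin{known}[\citealp{BC15,CFJL18}]
If, for each $j\in H_0$, swapping column $j$ with its knockoff preserves the joint distribution of $([\bX,\tX],Y)$, then $\FDR\le q$ for every importance statistic.
\end{known}

Our first result shows that validity needs only a constant separation.

\begin{theorem}\label{thm:fdr}
Let $r\in\{1,2\}$ and $\epsilon\in(0,1)$. Let $\eta$ be sufficiently small in terms of $\epsilon$ and $\kappa$, and take $\Delta_0,\gamma$ from Lemma \ref{lem:pilot}. If $P\in\M_r(\Delta_0)$ and $p\le\gamma n$, then Algorithm 1 satisfies
\[
\FDR\le q+Cn^{-\epsilon/2}
\]
for every outcome distribution and every importance statistic. The constant $C$ depends only on $\epsilon,\eta,w_0,\kappa$. When $r=1$, the bound also holds for outcomes that depend on the hidden label, with feature $j$ called null if $Y_i\perp X_{ij}\mid (X_{i,-j},c_i)$.
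\end{theorem}

The last statement covers confounding by an unrecorded center or subtype. The two values of $r$ work for different reasons. With $r=1$, the cores are unlikely to contain any row from another cluster. With $r=2$ they may contain polynomially many such rows, but this contamination is statistically undetectable, as in the sparse mixture problem of \citet{DJ04}.

When clusters overlap heavily, the generator stays valid by leaving most rows unchanged. The next result describes how much information it retains. For $0<\rho\le 2/r$ define
\begin{equation}\label{eq:psi}
t_r(\rho)=\sqrt{r(r-1)\rho+2}-r\sqrt\rho,\qquad \psi_r(\rho)=1-t_r(\rho)^2/2 .
\end{equation}
Then $0<\psi_r(\rho)<1$ for $\rho<2/r$, and $\psi_r(2/r)=1$. In particular, $\psi_1(\rho)=1-(1-\sqrt{\rho/2})^2$.

\begin{theorem}\label{thm:power}
Let $P\in\M_r(\sqrt{\rho\log n})$ and consider either of the following settings.
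\begin{enumerate}
\item[(a)] $\rho>2/r$, $p\le\gamma n$ and $n_{\rm eff}=\theta n$, where $\gamma,\theta>0$ are sufficiently small in terms of $\rho,w_0,\kappa$.
\item[(b)] $r=1$, $K=2$, $0<\rho\le2$ and $p\le n_{\rm eff}=n^{\psi_1(\rho)-\delta}$, where $\delta>0$ is fixed and $\kappa-1$ is sufficiently small in terms of $\delta$.
\end{enumerate}
The tuning constants can be chosen, independently of $P$, so that Theorem \ref{thm:fdr} applies for large $n$ and the following hold with probability tending to one, uniformly in $P$.

First, $S_k\succeq n_{\rm eff}\Sigma_k$ for every $k$. Second, suppose that $Y=\bX\beta+\varepsilon$ with independent noise $\varepsilon\sim\No(0,I)$, that $\beta$ has at least $1/q$ nonzero entries, and that each of them satisfies
\[
|\beta_j|\ge 7\sqrt{\frac{\log n}{n_{\rm eff}\,\lambda}},\qquad \lambda=\min_k\lambda_{\min}(\Sigma_k).
\]
Then the filter selects every non-null feature when $W_j$ is the difference between the squared least squares coefficients of feature $j$ and its knockoff.
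\end{theorem}

For comparison, take two equally weighted components with a common covariance and $\Delta_{12}^2=\rho\log n$. The Bayes classifier makes $n^{1-\rho/8+o(1)}$ errors on average. Part (a) therefore covers a range in which many labels cannot be recovered even with known parameters.

\section{LIMITS FOR ALL KNOCKOFF GENERATORS}

A \emph{generator} is any randomized map from $\bX$ to a real $n\times p$ matrix $\tX$. It may depend on the class of mixtures and have unlimited computing time, but it has no access to $P$ or $Y$. This includes generators based on a GDPM posterior, a fitted finite mixture, or a neural network trained on $\bX$. Write $\overline{\FDR}$ for the supremum of its FDR at level $q$ over $P\in\M_r(\sqrt{\rho\log n})$, real-valued outcomes and importance statistics.

\begin{theorem}\label{thm:lower}
Fix $r\in\{1,2\}$, $0<\rho<2/r$, $\delta>0$ and a positive integer $J$. Assume that
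\[
\liminf\frac{\log p}{\log n}>\frac12\quad\text{if }r=1,\qquad\qquad \liminf\frac{\log p}{\log n}\ge1\quad\text{if }r=2 .
\]
Consider the outcome
\begin{equation}\label{eq:alt}
Y_i=\beta_n\sum_{j=1}^JX_{ij}+\varepsilon_i,\qquad \varepsilon_i\sim\No(0,1),\qquad 0<\beta_n\le n^{-(\psi_r(\rho)+\delta)/2}.
\end{equation}
For every sequence of generators and importance statistics, there are two-component mixtures $P_n\in\M_r(\sqrt{\rho\log n})$ under which
\[
\Pr(\widehat S\ne\emptyset)\le 2\,\overline{\FDR}+o(1).
\]
The weights of $P_n$ tend to $1/2$, and all its covariance eigenvalues tend to $1$.

If $\overline{\FDR}$ also ranges over outcomes that depend on the label, the conclusion for $r=1$ holds for every $p\ge J$, even when the generator knows $P_n$.
\end{theorem}

Take $q<1/2$ and $J\ge1/q$. Above $\rho=2/r$, Theorems \ref{thm:fdr} and \ref{thm:power} give a valid generator that finds all $J$ effects at size $O(\sqrt{\log n/n})$. Below $\rho=2/r$, no asymptotically valid generator does this uniformly over the class, even at a polynomially larger size. The critical squared separation is therefore
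\[
\begin{array}{lll}
2\log n & \text{for component-specific covariances,} & n^{1/2+\delta}\le p\le\gamma n,\\[2pt]
\log n & \text{for a common covariance,} & n^{1-o(1)}\le p\le \gamma n,
\end{array}
\]
where $\gamma$ may shrink as $\rho$ approaches the threshold. Theorem \ref{thm:power}(b) shows that the exponent $\psi_1(\rho)$ is also sharp for two components with nearly equal covariances when $n^{1/2+\delta}\le p\le n^{\psi_1(\rho)-\delta}$. This range is nonempty for small $\delta$ whenever $\rho>(\sqrt2-1)^2$.

The exponents have a simple interpretation. Let $\omega_i$ be the generator's probability of mislabeling row $i$, and let $a_i$ be the distance by which a swap moves that row along the line joining the centers. The proof shows, up to small powers of $n$, that the swap can be detected once $\sum_i\omega_i^ra_i^2$ is large. A typical row has $\omega_i=n^{-\rho/2+o(1)}$, so moving a constant fraction of rows by a constant amount requires $r\rho\ge2$. Otherwise only the $n^{\psi_r(\rho)+o(1)}$ rows farthest from the opposite cluster can be moved freely.

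\section{DISCUSSION}

For mixtures with weights bounded below and comparable covariances, in the dimension ranges above, we have found the separation at which valid knockoffs with an effective sample size of order $n$ can be learned from the analyzed data. Neither an accurate density estimate nor a complete clustering is needed. Giving each component its own covariance, as the GDPM does, doubles the required squared separation. At that larger separation, protection against confounding by the hidden label comes with the same generator.

We did not use the sampling step in Algorithm 1 of \citet{MBQS21}, which draws the knockoff coordinates independently from their full conditional distributions. That step does not give pairwise exchangeability in general, even for a known distribution. For two standard Gaussian features with correlation $a$, it produces knockoffs with correlation $a^3$.

Several limitations remain. We have not shown that the minimum distance pilot is efficiently computable or that a GDPM posterior satisfies \eqref{eq:accurate}. The constants $\gamma$ and $\theta$ are not optimized, the positive results exclude $p>n$, and we report no numerical study. The optimal thresholds in lower dimensions are not determined. Finally, Theorem \ref{thm:lower} concerns the full Model-X guarantee, and its proof uses a specially constructed outcome and statistic. It does not rule out guarantees for restricted outcomes or statistics at smaller separations.

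\section{APPENDIX}

Throughout, $C$ and $c_0$ are positive constants that may change between occurrences. We write ``with high probability'' for probability tending to one.

\subsection{Proof of Lemma \ref{lem:pilot}}

We first find $\Delta_0$ and $\zeta>0$, independent of $p$, such that $P'$ is $\eta$-accurate for $P$ whenever $P,P'\in\M_1(\Delta_0)$ and $\mathrm{dist}(P,P')\le\zeta$. If no such constants exist, there is a sequence of counterexamples with $\Delta_0\to\infty$ and $\zeta\to0$. We pass to subsequences freely, so that the numbers of components $K,K'$ and the indices below are constant. Denote the components by $N_k$ and $N'_k$.

Put $e_{ab}=\Sigma_b^{-1}(\mu_a-\mu_b)/\Delta_{ab}$ and
\[
A_k=\{x:|e_{ab}^\top(x-\mu_k)|\le\sqrt{\Delta_0}\ \text{ for all }a\ne b\}.
\]
Each $e_{ab}^\top x$ has variance at most $\kappa$ under $N_k$, so $N_k(A_k)\to1$. Since $e_{kl}^\top(\mu_k-\mu_l)\ge\Delta_0$, the sets $A_k$ are eventually disjoint. Thus $P'(\bigcup_kA_k)\to1$. Because the weights are at least $w_0$, the same holds for each component $N'$ of $P'$.

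Choose $k$ with $N'(A_k)\ge w_0/2$. For $l\ne k$, the variable $e_{kl}^\top(x-\mu_k)/\sqrt{\Delta_0}$ is Gaussian under $N'$ and has probability at least $w_0/2$ of lying in $[-1,1]$. Its mean and variance are therefore bounded. On $A_l$ its absolute value is at least $\sqrt{\Delta_0}-1$, so $N'(A_l)\to0$. Hence $N'(A_k)\to1$.

This assigns each component of $P'$ to one of $P$. The assignment is onto because $P'(A_k)\ge w_0-o(1)$, so $K'\ge K$. By symmetry $K'=K$, and we relabel so that $N'_k(A_k)\to1$. Uniformly over halfspaces $B$, and also for $B=\R^p$,
\[
w_kN_k(B)=P(A_k\cap B)+o(1)=P'(A_k\cap B)+o(1)=w'_kN'_k(B)+o(1).
\]
It follows that $\sup_B|N_k(B)-N'_k(B)|\to0$. If the Kolmogorov distance between two univariate Gaussians tends to zero, their variance ratio tends to one and their standardized mean difference tends to zero. Applying this uniformly over directions gives \eqref{eq:accurate}, a contradiction.

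The sets defining $\mathrm{dist}$ form a class of VC dimension at most $Cp$. The distance from the empirical distribution to $P$ therefore has expectation at most $C\sqrt{p/n}$ \citep[Section 8.3]{Vershynin18}. For small $\gamma$, the bounded differences inequality makes it at most $\zeta/4$ with probability $1-e^{-c_0n}$. The pilot is then within $\zeta/2+1/n\le\zeta$ of $P$, since $1/n\le\gamma$. \qed

\subsection{Proof of Theorem \ref{thm:fdr}}

The following is a regression version of the Gaussian construction of \citet{HJ20}.

\begin{lemma}\label{lem:exact}
Regard $I_k$ and the $T_i$ as fixed, with $n_k\ge3p+1$. Suppose the rows in $I_k$ are independent Gaussians with a common positive definite covariance $\Sigma^\circ$ and with means given by one affine function of $T_i$. Then the distribution of $[\bX^{(k)},\tX^{(k)}]$ is invariant under swaps. Moreover, $S_k$ is Wishart with scale $\Sigma^\circ$ and at least $n_k-p-1$ degrees of freedom.
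\end{lemma}

\begin{proof}
Let $\mathcal V$ be the orthogonal complement of the columns of $[\mathbf1,\mathbf T^{(k)}]$. By Gaussian regression theory, $S_k$ has the stated distribution and $\bE$ is independent of the fitted matrix $\bX^{(k)}-\bE$. The distribution of $\bE$ is invariant under orthogonal maps of $\mathcal V$. By construction, $[\bE,\widetilde\bE]$ has the same independence and invariance properties.

These orthogonal maps act transitively on matrices with columns in $\mathcal V$ and a given Gram matrix. An invariant distribution is therefore determined by the distribution of its Gram matrix, which here is
\[
\begin{pmatrix}S_k&S_k-d_kI\\ S_k-d_kI&S_k\end{pmatrix}.
\]
A swap preserves both this matrix and the invariance, so it preserves the distribution. Adding the fitted matrix to both halves commutes with swapping.
\end{proof}

Condition on the pilot rows and suppose that \eqref{eq:accurate} holds. Given $c_i=k$, we have $T_i\sim\No(\mu_k,\Sigma_k+\Gamma)$ and
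\begin{equation}\label{eq:cond}
X_i\mid T_i\sim\No\big(\Sigma_k^\circ(\Sigma_k^{-1}\mu_k+\Gamma^{-1}T_i),\ \Sigma_k^\circ\big),\qquad \Sigma_k^\circ=(\Sigma_k^{-1}+\Gamma^{-1})^{-1}.
\end{equation}
The gradient $b$ of $U_{kl}$ satisfies $b^\top\widehat\Sigma_lb=1$. Also $U_{kl}(\widehat\mu_l)=0$ and $U_{kl}(\widehat\mu_k)=\widehat\Delta_{kl}$. Since $\Delta_{kl}\ge1$, condition \eqref{eq:accurate} gives
\begin{equation}\label{eq:U}
\begin{gathered}
\widehat\Delta_{kl}=(1+O(\eta))\Delta_{kl},\qquad b^\top(\Sigma_l+\Gamma)b=1+O(\eta),\\
U_{kl}(\mu_l)=O(\eta),\qquad U_{kl}(\mu_k)=\widehat\Delta_{kl}+O(\eta),
\end{gathered}
\end{equation}
with constants depending only on $\kappa$.

Let $T\sim\No(\mu_l-(r-1)(\mu_k-\mu_l),\Sigma_l+\Gamma)$, where $l\ne k$. Then $U_{kl}(T)$ has mean $-(r-1)\widehat\Delta_{kl}+O(\eta)$. For small $\eta$, the cutoff \eqref{eq:h} exceeds this mean by at least
$(1+\epsilon/2)\{2(r-1)\Delta_{kl}^2+2\log n\}^{1/2}$ standard deviations. Consequently,
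\begin{equation}\label{eq:tail}
\Pr(T\in C_k)\le n^{-1-\epsilon}e^{-(r-1)\Delta_{kl}^2}.
\end{equation}

\emph{The case $r=1$.} Let $\mathcal E$ be the event that the pilot is accurate and no $T_i$ lies in a core other than $C_{c_i}$. By Lemma \ref{lem:pilot} and \eqref{eq:tail},
\[
\Pr(\mathcal E^c)\le e^{-c_0n}+n^{-\epsilon}/w_0 .
\]
Define $\tX^*=\tX$ on $\mathcal E$ and $\tX^*=\bX$ otherwise. Condition on the pilot rows, all labels and all noisy copies. This determines $\mathcal E$ and leaves the groups independent. By \eqref{eq:cond} and Lemma \ref{lem:exact}, $[\bX,\tX^*]$ is conditionally invariant under swaps. Hence swaps preserve its joint distribution with the label vector $c$.

Given $(\bX,c)$, the outcome is independent of $\tX^*$. For a null $j$, its conditional distribution has a version that does not involve column $j$. Thus swapping $j$ preserves the distribution of $([\bX,\tX^*],Y)$. The Knockoff Theorem applies to $\tX^*$, and the FDR with $\tX$ is at most $q+\Pr(\mathcal E^c)$. This proves the assertion for outcomes that depend on the label. The ordinary assertion follows by taking the labels to be conditionally independent of $Y$ given $\bX$.

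\emph{The case $r=2$.} Write $\Sigma$ for the common covariance and $V=\Sigma+\Gamma$. Let $g_l$ be the density of $\No(\mu_l,V)$, put $g=\sum_lw_lg_l$ and $\pi_l=w_lg_l/g$, and let $f_l(\cdot\mid t)$ be the density in \eqref{eq:cond}. The true conditional density of $X_i$ given $T_i=t$ is $\sum_l\pi_l(t)f_l(\cdot\mid t)$.

Define a surrogate experiment by replacing this density with $f_k(\cdot\mid t)$ whenever $t$ lies in $C_k$ only. Keep the distribution of the $T_i$ and the conditional distribution of the outcome. The surrogate is absolutely continuous with respect to the true experiment, so null features remain null. Lemma \ref{lem:exact} and the Knockoff Theorem give $\FDR\le q$ in the surrogate.

By the Woodbury identity, the squared Mahalanobis distance between the means of $f_k(\cdot\mid t)$ and $f_l(\cdot\mid t)$ is $a_{kl}^2=\Delta_{kl}^2-\|\mu_k-\mu_l\|_V^2$. The Cauchy--Schwarz inequality gives
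\[
\chi^2\Big(\sum_l\pi_l(t)f_l(\cdot\mid t)\ \Big\|\ f_k(\cdot\mid t)\Big)\le K\sum_{l\ne k}\pi_l(t)^2e^{a_{kl}^2}.
\]
Furthermore, $g\pi_l^2\le g_l^2/(w_0g_k)$, and $g_l^2/g_k$ is $\exp(\|\mu_k-\mu_l\|_V^2)$ times the density of $\No(2\mu_l-\mu_k,V)$. The Kullback--Leibler divergence from the true to the surrogate distribution of one pair $(T_i,X_i)$ is therefore at most
\[
\frac K{w_0}\sum_{k\ne l}e^{\Delta_{kl}^2}\,\No(2\mu_l-\mu_k,V)(C_k)\le w_0^{-4}n^{-1-\epsilon},
\]
by \eqref{eq:tail}. Summing over rows and applying Pinsker's inequality bounds the total variation distance between the experiments by $w_0^{-2}n^{-\epsilon/2}$. Adding the probability of an inaccurate pilot completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:power}}

Condition on an accurate pilot. By \eqref{eq:U} and the comparability of the covariances, given $c_i=k$ the variable $U_{kl}(T_i)$ has mean $\widehat\Delta_{kl}+O(\eta)$ and variance between $(1-O(\eta))/\kappa$ and $(1+O(\eta))\kappa$.

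In setting (a), choose $\rho'\in(2/r,\rho)$. For $x^2\ge\rho'\log n$,
\[
h_r(x)/x\le(1+\epsilon)\sqrt{r(r-1)+2/\rho'}-(r-1),
\]
which is strictly less than one for small $\epsilon$. For small $\eta$ we have $\widehat\Delta_{kl}^2\ge\rho'\log n$. A row with label $k$ therefore falls in $C_k$ with probability tending to one. Its probability of falling in another core tends to zero, by \eqref{eq:U} and the inequality $h_r\ge\sqrt{\log n}$. Hence $n_k\ge w_0n/3$ for all $k$ with high probability.

In setting (b), the cutoff exceeds the mean by at most $\sqrt\kappa\,(t_1(\rho)+O(\epsilon+\eta))\sqrt{\log n}$ standard deviations. If $\epsilon$, $\eta$ and $\kappa-1$ are small enough, the Gaussian lower tail bound gives probability at least $n^{\psi_1(\rho)-1-\delta/3}$ of falling in the correct core. By \eqref{eq:tail}, with high probability no row falls in the other core. Binomial concentration gives $n_k\ge n^{\psi_1(\rho)-\delta/2}$ with high probability.

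In both settings $n_k\to\infty$, and $n_k\ge100p$ after decreasing $\gamma$ if necessary. Apply Lemma \ref{lem:exact} on $\mathcal E$ when $r=1$, and in the surrogate experiment when $r=2$. A standard Gaussian $\nu\times p$ matrix has smallest singular value at least $\sqrt\nu-\sqrt p-x$ with probability at least $1-e^{-x^2/2}$. Taking $x=\sqrt{n_k}/10$ shows that $S_k\succeq(n_k/2)\Sigma_k^\circ$ with high probability. Since $\Gamma\succeq\eta\Sigma_k/(2\kappa)$, we have $\Sigma_k^\circ\succeq\eta\Sigma_k/(3\kappa)$. This proves $S_k\succeq n_{\rm eff}\Sigma_k$, and hence $d\ge n_{\rm eff}\lambda$.

Let $(b,\widetilde b)$ be the least squares coefficients of $Y$ on $[\bX,\tX]$. By \eqref{eq:gram}, conditionally on this matrix,
\[
b-\widetilde b\sim\No(\beta,2I/d),\qquad b+\widetilde b\sim\No\big(\beta,\,2(2\bX^\top\bX-dI)^{-1}\big),
\]
and the second covariance is at most $2I/d$. With probability at least $1-4pn^{-9/4}$, every coordinate of both vectors is within $3\sqrt{\log n/d}$ of the corresponding $\beta_j$. Then $W_j=b_j^2-\widetilde b_j^2$ is at least $16\log n/d$ for each non-null feature and at most $9\log n/d$ in absolute value for each null. There are at least $1/q$ non-null features, so the smallest of their statistics is an admissible threshold. All of them are selected. \qed

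\subsection{Proof of Theorem \ref{thm:lower}: Reduction to Decoding}

We may assume $\delta\le1$. Put $\Delta^2=\rho\log n$, $t=t_r(\rho)$ and $\psi=\psi_r(\rho)$. Let $e\in\R^p$ have its first $J$ entries equal to $J^{-1/2}$ and the rest zero, and set $u_i=e^\top X_i$. Let $Z_i=(Z_i',Z_i'')\in\R^m\times\R^m$ be the next $2m$ features, with $m$ chosen below.

For each $r$ we will construct mixtures $P_\vartheta$ with the properties in the theorem, together with a prior on $\vartheta$. Their labels take values in $\{0,1\}$, and
\[
u_i\mid c_i\sim\No\big((c_i-\tfrac12)\Delta,\,1\big).
\]
Unless stated otherwise, probabilities include the draw of $\vartheta$.

Swapping subsets of the first $J$ columns gives $2^J$ versions of $u=(u_1,\dots,u_n)$. Call a version $u'$ a \emph{candidate} if $\|u'\|_\infty\le\log n$. The set of candidates is invariant under swaps and contains $u$ with high probability. Call a candidate \emph{far} if $\|u'-u\|^2>n^{\psi+\delta/2}$. With high probability, every far candidate satisfies
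\begin{equation}\label{eq:budget}
\sum_{i=1}^ne^{-r\Delta|u_i|}\min\{1,(u_i-u_i')^2\}\ge n^{\delta/3}.
\end{equation}
To see this, note that the expected number of rows with $|u_i|>\Delta/2+t\sqrt{\log n}$ is at most $2n^\psi$. With high probability there are at most $n^\psi\log n$ of them, and they contribute at most $4n^\psi\log^3n$ to $\|u'-u\|^2$. The other rows thus contribute at least $n^{\psi+\delta/2}/2$. For each of these,
\[
e^{-r\Delta|u_i|}\ge n^{-r(\rho/2+t\sqrt\rho)}=n^{-\psi}
\]
by \eqref{eq:psi}. Finally, $\min(1,x^2)\ge x^2/(4\log^2n)$ for $|x|\le2\log n$, which gives \eqref{eq:budget}.

The remaining subsections prove the following statement.

\begin{claim}
There is a score $\Lambda(u')$, computed from $u'$, $\vartheta$, $Z_1,\dots,Z_n$ and an independent vector $\xi\sim\No(0,I_n)$, such that with high probability $\Lambda(u')<\Lambda(u)$ for every far candidate $u'$.
\end{claim}

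Assume the claim. Let $\widehat u$ be the candidate with the largest score, breaking ties lexicographically and taking $\widehat u=0$ if there is no candidate. Then $\|\widehat u-u\|^2\le n^{\psi+\delta/2}$ with high probability.

Let $Y_i^0$ be a real-valued Borel encoding of $(Z_i,\xi_i,\varepsilon_i)$, where $\varepsilon_i$ is a further independent standard Gaussian. The first $J$ features are null for this outcome. For each fixed $\vartheta$, define
\[
W^\vartheta([\bX,\tX],Y^0)=W\big([\bX,\tX],\ \beta_n\sqrt J\,\widehat u+\varepsilon\big),
\]
where the $Z_i$, $\xi$ and $\varepsilon$ are read from $Y^0$. Since $\widehat u$ is unchanged by every swap, $W^\vartheta$ is an importance statistic.

The outcome \eqref{eq:alt} equals $\beta_n\sqrt Ju+\varepsilon$. Conditionally on everything except $\varepsilon$, its total variation distance from $\beta_n\sqrt J\widehat u+\varepsilon$ is at most $\beta_n\sqrt J\|\widehat u-u\|$. With high probability this is at most $\sqrt Jn^{-\delta/4}$. Averaged over $\vartheta$, the selected sets in the two experiments therefore have distributions within $o(1)$ in total variation. Now
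\[
\mathbf 1\{\widehat S\ne\emptyset\}=\frac{|\widehat S\setminus\{1,\dots,J\}|}{|\widehat S|\vee1}+\frac{|\widehat S\cap\{1,\dots,J\}|}{|\widehat S|\vee1}.
\]
The first term counts only nulls under \eqref{eq:alt}, and the second counts only nulls under $Y^0$. The prior average of $\Pr(\widehat S\ne\emptyset)$ under \eqref{eq:alt} is thus at most $2\overline{\FDR}+o(1)$. Some $\vartheta$ satisfies the same bound.

\subsection{A Gram Matrix Bound}

Let $\Phi_i=Z_i'(Z_i'')^\top\in\R^{m\times m}$ and $G_{il}=\langle\Phi_i,\Phi_l\rangle$, using the Frobenius inner product. Write $\|\cdot\|_{\rm se}$ for the subexponential norm.

\begin{lemma}\label{lem:gram}
Fix $\alpha\in(0,1/4]$ and let $n^{1/2+\alpha}\le m\le n$. Suppose the $Z_i$ are independent draws from a Gaussian mixture. Suppose each component has a mean of norm at most one and a covariance $V$ with $\|V-I\|_{\op}\le1/2$ and $\|V-I\|_F\le n^{o(1)}$. Then the following hold uniformly over such mixtures.
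\begin{enumerate}
\item[(i)] For fixed $M$, within each component, $\|\langle M,\Phi_i\rangle-\E\langle M,\Phi_i\rangle\|_{\rm se}\le C\|M\|_F$. Under the mixture, $\|\langle M,\Phi_i\rangle\|_{\rm se}\le n^{o(1)}\|M\|_F$.
\item[(ii)] With high probability, $\|G/m^2-I\|_{\op}\le n^{-\alpha/2}$ and $m\le\|Z_i\|^2\le3m$ for all $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from the Hanson--Wright inequality \citep[Section 6.2]{Vershynin18}, the Gaussian tail bound for the linear terms, and $\|\E\Phi_i\|_F\le1+\|V-I\|_F$. The same inequalities show that with high probability every $\|Z_i'\|^2$ and $\|Z_i''\|^2$ is within $n^{o(1)}\sqrt m$ of $m$. This bounds the norms and gives $|G_{ii}/m^2-1|\le n^{-1/4+o(1)}$.

For the off-diagonal part we follow the decoupling argument of \citet[Section 5.5]{Vershynin12}. Put $x=\E\|G-\operatorname{diag}G\|_{\op}$. A uniformly random $B\subset\{1,\dots,n\}$ places a given off-diagonal entry in $B\times B^c$ with probability $1/4$. Hence $x\le4\max_B\E\|G_{B,B^c}\|_{\op}$.

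Given $(\Phi_i)_{i\in B}$, the columns $y_l$ of $G_{B,B^c}$ are independent. Independent vectors of dimension at most $n$ satisfy \citep[Theorem 5.1]{Tropp16}
\[
\E\Big\|\sum_ly_ly_l^\top\Big\|_{\op}\le2\Big\|\sum_l\E y_ly_l^\top\Big\|_{\op}+C\log n\ \E\max_l\|y_l\|^2 .
\]
Apply this conditionally. By (i), the first term is at most $n^{1+o(1)}\|G_{B,B}\|_{\op}$, and the second is at most $n^{o(1)}\sum_{i\in B}G_{ii}$. Applying (i) to individual entries also gives $\E\max_iG_{ii}\le n^{o(1)}m^2$. Taking expectations yields
\[
x^2\le n^{1+o(1)}(m^2+x).
\]
Since $m^2\ge n$, we obtain $x/m^2\le n^{1/2+o(1)}/m\le n^{-\alpha+o(1)}$. Markov's inequality finishes the proof.
\end{proof}

\subsection{Decoding with Component-Specific Covariances}

Let $r=1$. Choose $\alpha\in(0,1/4]$ so that $m=\lceil n^{1/2+\alpha}\rceil$ satisfies $J+2m\le p$ for large $n$. Put $s=\log^3n$ and $\tau=s/m^2$. The parameter $\vartheta$ is a matrix $A$ in
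\[
\mathcal B=\big\{A\in\R^{m\times m}:\ \big|\|A\|_F^2-s\big|\le1/s,\ \ \|A\|_{\op}\le1/s\big\}.
\]
With $\phi$ the standard Gaussian density on $\R^p$, give a label and a row the joint density
\[
f_A(c,x)=\frac1{\nu(A)}\,\phi\big(x-(c-\tfrac12)\Delta e\big)\exp\big\{c\,\big((z')^\top Az''-s/2\big)\big\},
\]
where $z',z''$ are the two blocks of $x$. The normalizing constant is
\[
\nu(A)=1+e^{-s/2}\det(I-A^\top A)^{-1/2}=2+o(1),
\]
uniformly on $\mathcal B$. Component $0$ has identity covariance. Component $1$ differs in covariance only on $(z',z'')$, where its precision matrix is
$\left(\begin{smallmatrix}I&-A\\-A^\top&I\end{smallmatrix}\right)$. The separation is exactly $\Delta$, the weights tend to $1/2$, and the eigenvalues tend to one. These mixtures therefore belong to $\M_1(\Delta)$ for large $n$, and Lemma \ref{lem:gram} applies given $A$. We use the prior density proportional to
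\[
\nu(A)^n\exp\{-\|A\|_F^2/(2\tau)\}\,\mathbf1\{A\in\mathcal B\}.
\]

\emph{The labels can be read from $A$ and the $Z_i$.} In component $0$, $\langle A,\Phi_i\rangle$ has mean zero. In component $1$ its mean is $\operatorname{tr}\{A^\top(I-AA^\top)^{-1}A\}\ge s-1$. By Lemma \ref{lem:gram}(i), the rule $\mathbf 1\{\langle A,\Phi_i\rangle>s/2\}$ recovers all labels except with probability $2ne^{-c_0\sqrt s}=o(1)$. We may therefore analyze a score that uses the true label vector $c$.

\emph{The labels remain uncertain given $\bX$.} Put $M_c=\sum_ic_i\Phi_i$. Integrating over $A$ and using $c_i^2=c_i$ gives
\begin{equation}\label{eq:ising}
\Pr(c\mid\bX)\propto b_c\exp\Big\{\Delta u^\top c+\tfrac12c^\top(\tau G-sI)c\Big\},\qquad b_c=\Pr(\tau M_c+\sqrt\tau\,\Xi\in\mathcal B),
\end{equation}
where the last probability is over a standard Gaussian $m\times m$ matrix $\Xi$. Work on the event in Lemma \ref{lem:gram}(ii), which is determined by the $Z_i$; elsewhere define the score arbitrarily. For every binary vector $c$,
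\[
\|M_c\|_F^2=c^\top Gc\le2nm^2,\qquad\text{so}\qquad \|\tau M_c\|_F\le2sn^{-\alpha}.
\]
Also $\tau\|\Xi\|_F^2=s+O_P(s/m)$ and $\sqrt\tau\|\Xi\|_{\op}=O_P(\sqrt{s/m})$. It follows that $1/2\le b_c\le1$ for all $c$ when $n$ is large.

We remove the interaction in \eqref{eq:ising} by the Hubbard--Stratonovich transformation, as in \citet{BB19}. Put $\varsigma=sn^{-\alpha/2}$ and $H=\tau G-sI+2\varsigma I$, so that $\varsigma I\preceq H\preceq3\varsigma I$. Define $R=Hc+H^{1/2}\xi$. The density of $R$ depends on $c$ through the factor $\exp(R^\top c-c^\top Hc/2)$. Since $\tX$ is conditionally independent of $(c,R)$ given $\bX$,
\begin{equation}\label{eq:product}
\Pr(c\mid\bX,\tX,R)\propto b_c\prod_i\exp\{c_i(\Delta u_i+R_i-\varsigma)\}.
\end{equation}
This distribution is at most twice the product of Bernoulli distributions with log odds $\Delta u_i+R_i-\varsigma$.

The shifts $R_i$ are uniformly small. Indeed,
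\[
(Hc)_i=H_{ii}c_i+\tau\Big\langle\Phi_i,\sum_{l\ne i}c_l\Phi_l\Big\rangle .
\]
Given $A$, the sum is independent of $\Phi_i$. By Lemma \ref{lem:gram}(i) and a union bound, with high probability each inner product is at most $n^{o(1)}$ times the Frobenius norm of its sum. Those norms are at most $m\sqrt{2n}$ on our event. Thus $\|Hc\|_\infty\le3\varsigma+n^{-\alpha+o(1)}$. The entries of $H^{1/2}\xi$ are Gaussian with variance at most $3\varsigma$. Hence $\max_i|R_i-\varsigma|\le1$ with high probability.

\emph{The score.} Let $\Lambda(u')$ be the likelihood of $c$ under independent Bernoulli distributions with log odds $\Delta u_i'+R_i-\varsigma$. The Hellinger affinity between Bernoulli distributions with log odds $a$ and $a'$ is $\cos(\varphi(a)-\varphi(a'))$, where $\varphi(a)=\arcsin\{(1+e^{-a})^{-1/2}\}$. Since $\varphi'(a)\ge e^{-|a|/2}/4$, this affinity is at most
\[
\exp\big[-c_0e^{-|a|}\min\{1,(a-a')^2\}\big].
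\]
Apply Markov's inequality to $\{\Lambda(u')/\Lambda(u)\}^{1/2}$. On the events above, \eqref{eq:product} and \eqref{eq:budget} show that each far candidate satisfies
\[
\Pr\{\Lambda(u')\ge\Lambda(u)\mid\bX,\tX,R\}\le2\exp(-c_0n^{\delta/3}).
\]
A union bound over at most $2^J$ candidates proves the Decoding Claim for $r=1$.

For the last assertion of Theorem \ref{thm:lower}, use the known mixture $\frac12\No(-\Delta e/2,I)+\frac12\No(\Delta e/2,I)$ and let $Y_i^0$ encode $(c_i,\varepsilon_i)$. Every feature is null given the label. Given $(\bX,\tX)$, the labels are exactly independent with log odds $\Delta u_i$. The preceding paragraph and the reduction apply with $R_i-\varsigma$ replaced by zero, and no features $Z_i$ are needed.

\subsection{Decoding with a Common Covariance}

Let $r=2$ and $m=\lceil n^{1-\delta/10}\rceil$, so that $J+2m\le p$ for large $n$. The parameter $\vartheta$ is a vector $v\sim\No(0,I_{2m}/n)$. Let $\mu_v$ be $\Delta e$ with $v$ inserted in the coordinates of $Z_i$, and take
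\[
P_v=\tfrac12\No(-\mu_v/2,I)+\tfrac12\No(\mu_v/2,I)\in\M_2(\Delta).
\]
Put $\tau=4/(5n)$ and $L(x)=\log\cosh(x/2)$. The posterior density of $v$ given $\bX$ is
\[
\pi_u(v)\propto\exp\Big\{-\frac{\|v\|^2}{2\tau}+\sum_iL(\Delta u_i+v^\top Z_i)\Big\}.
\]
Define $\Lambda(u')=\pi_{u'}(v)$, with each density normalized to integrate to one.

Fix a subset of the first $J$ columns, let $u'$ be the resulting version of $u$, and put $F=\log\{\pi_u(v)/\pi_{u'}(v)\}$. Because $\tX$ is conditionally independent of $v$ given $\bX$, we have $\E e^{-F}=1$. Thus $\Pr(F<-M)\le e^{-M}$. It suffices to prove, for each fixed $M$, that
\begin{equation}\label{eq:anti}
\Pr(u'\text{ is a far candidate and }|F|\le M)\to0 .
\end{equation}

\emph{Polynomial approximation.} Given $(\bX,\tX,c)$, the distribution of $v$ is $\No(\bar v,\tau I)$ for some $\bar v$. Write $v=\bar v+\sqrt\tau\,\zeta$, where $\zeta$ is standard Gaussian. With high probability $\|v\|^2\le3m/n$, so Lemma \ref{lem:gram} applies with $\alpha=1/4$. Gaussian tail bounds, first given $(v,c)$ and then given $(\bX,c)$, show that with high probability
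\[
\max_i|v^\top Z_i|\le n^{-\delta/30},\qquad \max_i\sqrt\tau\,|\zeta^\top Z_i|\le n^{-\delta/30}.
\]
In particular, $\max_i|\bar v^\top Z_i|\le1$ with high probability. Condition on $(\bX,\tX,c)$ such that this last bound, Lemma \ref{lem:gram}(ii) and \eqref{eq:budget} hold. Set
\[
a_i=\Delta u_i+\bar v^\top Z_i,\qquad a_i'=\Delta u_i'+\bar v^\top Z_i,\qquad g_i(x)=L(a_i+x)-L(a_i'+x).
\]
Then $F$ is a constant plus $\sum_ig_i(\sqrt\tau\,\zeta^\top Z_i)$. Replace each $g_i$ by its Taylor polynomial $\bar g_i$ at zero of degree $\ell=\lceil30/\delta\rceil$, and call the result $\bar F(\zeta)$. Every derivative of $L$ is bounded, so with high probability
\[
|F-\bar F|\le Cn\cdot n^{-(\ell+1)\delta/30}\le1 .
\]

\emph{Size of the coefficients.} Put $\omega_i=|g_i''(0)|+|g_i'''(0)|$. We claim that
\begin{equation}\label{eq:omega}
\omega_i\ge c_0e^{-|a_i|}\min(1,|a_i-a_i'|),\qquad |g_i^{(k)}(0)|\le C\omega_i\quad(2\le k\le\ell).
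\end{equation}
The identity $L^{(4)}=L''-6(L'')^2$ shows inductively that each $L^{(k)}$ with $k\ge2$ is a polynomial in the bounded pair $(L'',L''')$. This proves the second inequality.

For the first, drop the index $i$. Let $z=\tanh(a/2)$ and $y=L''(a)=(1-z^2)/4$, and define $z',y'$ from $a'$ in the same way. Then $L'''(a)=-zy$ and $y\ge e^{-|a|}/4$. Since $|(\log L'')'|\le1$,
\[
|z-z'|=2\Big|\int_a^{a'}L''(x)\,dx\Big|\ge\tfrac12\,y\min(1,|a-a'|).
\]
Also $\omega=|y-y'|+|zy-z'y'|$ is at least $|z-z'||z+z'|/4$ and at least $y|z-z'|$. If $|z+z'|\ge1/2$ or $|z|\le1/2$, these bounds give $\omega\ge|z-z'|/8$. Otherwise $|z-z'|>1/2$, and they give $\omega\ge y/2$. This proves \eqref{eq:omega}.

\emph{Anti-concentration.} For $k=2,3$,
\[
\E\nabla^k\bar F=\tau^{k/2}\sum_i\gamma_{ik}Z_i^{\otimes k},\qquad \gamma_{ik}=\E\,\bar g_i^{(k)}(\sqrt\tau\,\zeta^\top Z_i).
\]
The variances $\tau\|Z_i\|^2$ tend to zero uniformly. By \eqref{eq:omega}, $\gamma_{ik}=g_i^{(k)}(0)+o(1)\omega_i$, and so $\gamma_{i2}^2+\gamma_{i3}^2\ge\omega_i^2/4$ for large $n$.

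The tensor $Z_i^{\otimes2}$ contains $\Phi_i$ as a block, and $G\succeq m^2I/2$. Therefore
\[
\Big\|\sum_i\gamma_{i2}Z_i^{\otimes2}\Big\|^2\ge\frac{m^2}2\sum_i\gamma_{i2}^2,\qquad
\Big\|\sum_i\gamma_{i3}Z_i^{\otimes3}\Big\|^2\ge\sum_{j=1}^{2m}\Big\|\sum_i\gamma_{i3}Z_{ij}\Phi_i\Big\|_F^2\ge\frac{m^3}2\sum_i\gamma_{i3}^2 .
\]
The Hermite expansion gives $\E\bar F^2=\sum_{k\ge0}\|\E\nabla^k\bar F\|^2/k!$. Together with \eqref{eq:omega} and \eqref{eq:budget}, this yields
\[
\E\bar F^2\ge c_0(m/n)^3\sum_i\omega_i^2\ge c_0\,n^{-3\delta/10}\,n^{\delta/3}=c_0\,n^{\delta/30}.
\]
By \citet{CW01}, a polynomial $Q$ of degree at most $\ell$ in standard Gaussian variables satisfies $\Pr\{|Q|\le x(\E Q^2)^{1/2}\}\le C\ell x^{1/\ell}$, with $C$ independent of the dimension. The conditional probability that $|\bar F|\le M+1$ therefore tends to zero uniformly. This proves \eqref{eq:anti}. Letting $M\to\infty$ and taking a union bound over the $2^J$ subsets proves the Decoding Claim for $r=2$, and completes the proof of Theorem \ref{thm:lower}. \qed

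\end{document}
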